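# Kolmogorov–Arnold Networks: Exact Curse of Dimensionality and Coupling Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

At a small fixed accuracy, spline Kolmogorov–Arnold networks (KANs) need at least exponentially many coefficients to approximate the unit ball of $C^n([0,1]^d)$. We ask for the true growth in $d$, including the base of the exponential. For $n=2$ and every accuracy $\epsilon\in(0,1)$, the minimal number of coefficients is
$$\Bigl(\frac{d}{4\pi e\,\epsilon}\Bigr)^{d/4}e^{o(d)}.$$
At any depth between three and $e^{o(d)}$, the answer is the square of this quantity. For every $n\ge2$, we identify the sharp constant at small accuracy as the high-dimensional limit of a Gagliardo–Nirenberg constant, and we prove that this limit exists. We also locate the coupling between coordinates that causes the cost for $n=2$. Mixed derivatives much larger than $1/d$ already force the full cost, with the same constant. Mixed derivatives below $\epsilon/d^2$ permit polynomial size. The lower bounds use overlapping bumps centered on a list-decodable code, and the upper bounds simulate a noisy channel inside a KAN.

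## 1 Introduction

KANs place a trainable spline on every edge of a network (Liu et al., 2024). Their approximation exponent on suitably structured targets does not depend on the input dimension, which raised the hope that they avoid the curse of dimensionality (CoD).

Ni et al. (2026, Theorem 1) show that this hope fails on the unit ball $F_{d,n}$ of $C^n([0,1]^d)$. For $\epsilon\le\epsilon_0(n)$, a standard spline-KAN of any depth needs at least
$$c\,(\epsilon_0/\epsilon)^{d/(4n)} \tag{1}$$
coefficients to approximate all of $F_{d,n}$ within $\epsilon$. Their theorem concerns fixed accuracy and growing dimension. In this regime, every constant hidden in a classical approximation rate is raised to a power proportional to $d$. Even an order-optimal rate therefore leaves the required size undetermined by an exponential factor.

We determine how far (1) can be improved, at the level of that factor. The familiar constructions are not suited to this. Lower bounds normally use disjoint bumps, but disjoint balls fill an exponentially small part of space (Kabatiansky and Levenshtein, 1978). Upper bounds normally use a product grid, which is an inefficient quantizer in high dimension. We let the bumps overlap a bounded number of times, and we replace the grid by a random vector quantizer that a KAN can evaluate. The two bounds then meet at the entropy of a Gaussian, which is the source of the constant $4\pi e$.

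The experiments of Ni et al. also suggest that the advantage of KANs shrinks once a target couples its coordinates. Our hard functions have mixed second derivatives of size only $O(1/d)$. This lets us measure how much coupling is needed for the worst-case cost to appear.

We make three contributions: (i) we find the size of the smallest KAN for $F_{d,2}$ up to $e^{o(d)}$, at every nontrivial accuracy (Theorem 1); (ii) we identify the sharp small-accuracy constant for every $n\ge2$ (Theorem 2); and (iii) we locate two transitions in coupling strength, at $1/d^2$ and $1/d$ (Theorem 3).

## 2 Related Work

### 2.1 Approximation limits for networks

Yarotsky (2017) derives lower bounds by combining bumps with Vapnik–Chervonenkis (VC) dimension, and Ni et al. (2026) adapt this argument to obtain (1). Yarotsky (2018) shows that very deep networks double the classical approximation exponent, using the bit extraction of Bartlett et al. (1998). Wang et al. (2024) obtain the rate $O(P^{-2n/d})$ for KANs with $P$ parameters in fixed dimension. Nagler (2026) proves optimal width–depth rates for ReLU networks with bounded weights. His constants are polynomial in $d$, which leaves a factor $d^{O(d)}$ in the size at fixed accuracy.

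### 2.2 Dimension dependence of smoothness classes

The closest result on the class itself is due to Krieg (2019). For even $n$ and small $\epsilon$, uniform recovery of $F_{d,n}$ takes between $(c_n\sqrt d\,\epsilon^{-1/n})^d$ and $(C_n\sqrt d\,\epsilon^{-1/n})^d$ function values. The scale $d^{d/2}$ is thus his, and his radial bumps would give our lower bounds for $F_{d,n}$ at small $\epsilon$ up to a factor $C_n^d$. Our subject is that remaining factor. Hegland and Pestov (2000) show that small mixed derivatives permit additive approximation in mean square. Theorem 3 gives two-sided bounds in the uniform norm.

### 2.3 Tools from information theory

List decoding goes back to Elias (1957). The Gaussian volume threshold for Euclidean codes is due to Poltyrev (1994), and Zhang and Vatedka (2022) study its list-decoding form. Lemma 2 is a standard expurgation argument of this type. Our upper bound borrows channel simulation by rejection sampling (Harsha et al., 2010), sparsification of shared randomness (Newman, 1991), and shifted grids (Kolmogorov, 1957). To change dimension we use the signed hashing map of Charikar et al. (2002). What we add is a way to turn codes and channels into smooth targets and networks with no loss in the constant.

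## 3 Preliminaries

Write $|h|_j=\max_{|\alpha|=j}\|D^\alpha h\|_\infty$, and write $|y|$ for the Euclidean norm of a vector. The target class is
$$F_{d,n}=\{f\in C^n([0,1]^d):\ |f|_j\le1\text{ for }0\le j\le n\}.$$
Asymptotic notation refers to $d\to\infty$, with the accuracy, smoothness and spline degree fixed.

### 3.1 Spline-KANs

We use the model of Ni et al. Fix a degree $k\ge1$. An edge function is a linear combination of $G+k$ B-splines of degree $k$, whose strictly increasing knots may differ between edges. A KAN of depth $L$ and shape $[d_0,\dots,d_L]$, with $d_0=d$ and $d_L=1$, computes
$$x^{(\ell+1)}_j=\sum_i\phi^{(\ell)}_{j,i}\bigl(x^{(\ell)}_i\bigr).$$
It has $P=(G+k)\sum_\ell d_\ell d_{\ell+1}$ coefficients.

Let $P(\mathcal F,\epsilon)$ be the least $P$ for which a single shape and grid size approximate every $f\in\mathcal F$ with uniform error at most $\epsilon$. Coefficients and knots may depend on $f$. Let $P_L(\mathcal F,\epsilon)$ be the same minimum over depths at most $L$.

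A class $\mathcal F$ *$\epsilon$-shatters* the points $z_1,\dots,z_N$ if, for all signs $\sigma_j$, some $f\in\mathcal F$ has $\sigma_jf(z_j)>\epsilon$ for every $j$. Appendix A derives the following from standard VC bounds.

**Lemma 1 (Capacity).** If $\mathcal F$ $\epsilon$-shatters $N\le d^d$ points, then $P(\mathcal F,\epsilon)\ge c_k\sqrt N$. If also $L\le e^{o(d)}$, then $P_L(\mathcal F,\epsilon)\ge Ne^{-o(d)}$.

### 3.2 Dimension-free estimates

Let $Y$ have independent centered coordinates, and suppose that $x+Y$ stays in a box on which $h$ is $C^2$. Taylor's formula, applied one coordinate at a time, gives
$$|\mathbb Eh(x+Y)-h(x)|\le\tfrac12|h|_2\sum_i\operatorname{Var}Y_i. \tag{2}$$

On $\mathbb R^d$, or on a cube of side at least $\ell$, the classical interpolation inequality states that
$$|h|_j\le C_n\bigl(\ell^{-j}\|h\|_\infty+\ell^{n-j}|h|_n\bigr),\qquad 0\le j\le n. \tag{3}$$
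The constant $C_n\ge1$ is independent of $d$, because each derivative involves at most $n$ variables. Take $\ell=\|h\|_\infty^{1/n}$ and enlarge $C_n$. On $\mathbb R^d$ this gives
$$|h|_n\le1\quad\Longrightarrow\quad |h|_j\le C_n\|h\|_\infty^{1-j/n}. \tag{4}$$

For $p\in(1,2]$, put $p'=p/(p-1)$ and $e_p=p^{1/(p-1)}$, so that $e_p\to e$ as $p\downarrow1$. The Gaussian density of variance $v$ satisfies
$$\|\varphi_v\|_p^{p'}=(2\pi e_pv)^{-1/2}. \tag{5}$$

Finally, fix a smooth even cutoff $\psi$ that is nonincreasing on $[0,\infty)$, equals one on $[-\frac12,\frac12]$, and is supported in $(-1,1)$.

## 4 Exact Worst-Case Cost of Spline-KANs

We first construct a large shattered set (Lemma 3), and then convert local averages of the target into a KAN (Lemma 4). These two steps settle $n=2$. Higher smoothness requires a further duality between bumps and averages. Full proofs are in Appendix B.

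### 4.1 Shattering with overlapping bumps

**Lemma 2 (Bounded overlap).** For all $c,C>0$ there is $K\ge2$ such that the following holds for large $d$. Let $U,U^+\subset\mathbb R^d$ be Borel sets and let $H,N$ be positive integers with
$$U+[-1/H,1/H]^d\subset U^+,\qquad N\operatorname{vol}(U^+)\le e^{-cd},\qquad H^d\le e^{Cd}N.$$
Then there are $z_1,\dots,z_N\in[0,1]^d$ such that $z_j-z_l\notin U$ for $j\ne l$, and each point of $[0,1]^d$ lies in at most $K$ of the sets $z_j+U$.

Define the class with coupling at most $\eta$ by
$$F^\eta_{d,2}=\{f\in F_{d,2}:\ \|\partial_i\partial_jf\|_\infty\le\eta\text{ for all }i\ne j\}.$$

**Lemma 3 (Shattering).** Fix $\epsilon\in(0,1)$ and $\epsilon'>\epsilon$. There is $C_*\ge1$ with the following property. If $a=a_d\in(0,1]$, $ad\to\infty$ and $\eta\ge C_*a/d$, then for large $d$ the class $F_{d,2}^\eta$ $\epsilon$-shatters
$$N=\Bigl\lfloor\bigl(ad/(4\pi e\epsilon')\bigr)^{d/2}\Bigr\rfloor$$
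points.

*Proof sketch.* Put a nearly parabolic bump at each point of the code, and combine bumps of equal sign by a soft maximum. Each first derivative of a bump is $O(d^{-1/2})$, and only $K$ bumps meet at any point. Hence the soft maximum adds only $O(1/d)$ to each second derivative. See Appendix B.2.

### 4.2 From channels to KANs

Let $\Gamma=\{0,d^{-2},2d^{-2},\dots,1\}$, and fix $p\in(1,2]$.

**Definition 1 (Channel and cost).** A *channel* is a family $(\nu_t)_{t\in\Gamma}$ of measures on $[0,1]$, each of mass at most one. It has *cost* $B\ge1$ if there is a measure $\lambda$ of total mass $B$ such that
$$\nu_t\ll\lambda\quad\text{and}\quad\int(d\nu_t/d\lambda)^p\,d\lambda\le1\qquad\text{for all }t\in\Gamma.$$
One channel for each coordinate defines an *averaging operator*
$$Tf(x)=\int f\,d(\nu^1_{x_1}\otimes\cdots\otimes\nu^d_{x_d}),\qquad x\in\Gamma^d.$$
Its cost is the product of the $d$ channel costs.

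For example, a channel with $B$ possible outputs has cost $B$, with $\lambda$ the counting measure.

**Lemma 4 (Realization).** Fix $p$, an integer $q\ge1$, and $0<\gamma<\epsilon$. Let $\mathcal F\subset F_{d,1}$. Suppose that finitely many averaging operators $T_l$ of cost at most $N$, and weights with $\sum_l|w_l|\le d^q$, satisfy
$$\Bigl|f(x)-\sum_lw_lT_lf(x)\Bigr|\le\epsilon-\gamma\qquad(f\in\mathcal F,\ x\in\Gamma^d).$$
Then $P_3(\mathcal F,\epsilon)\le Ne^{o(d)}$ and $P(\mathcal F,\epsilon)\le\sqrt N e^{o(d)}$. The second bound is attained with width and grid size $e^{o(d)}$.

*Proof sketch.* Simulate the channels on blocks of about $\sqrt d$ coordinates. This maps $x$ to one of $Ne^{o(d)}$ addresses using tables of size $e^{o(d)}$. Store one random sign at each address, and average polynomially many copies. See Appendix B.3.

### 4.3 The exact constant for two derivatives

**Theorem 1 (Exact CoD).** For every $k\ge1$ and $\epsilon\in(0,1)$, the following hold.

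(a) With no restriction on depth,
$$P(F_{d,2},\epsilon)=\Bigl(\frac d{4\pi e\,\epsilon}\Bigr)^{d/4}e^{o(d)}.$$

(b) If $3\le L\le e^{o(d)}$, then
$$P_L(F_{d,2},\epsilon)=\Bigl(\frac d{4\pi e\,\epsilon}\Bigr)^{d/2}e^{o(d)}.$$

*Proof sketch.* Lemmas 1 and 3 give the lower bounds. By (2), averaging over Gaussian noise of variance $2\epsilon/d$ per coordinate changes $f$ by at most $\epsilon$. By (5), each channel then costs about $\sqrt{d/(4\pi e\epsilon)}$, and Lemma 4 applies. Appendix B.4 includes the treatment of the boundary.

The range of $\epsilon$ is complete, since the zero function achieves error one.

**Remark 1 (MLPs and entropy).** Part (a) also holds for the dense parameter count of $\mathrm{ReLU}^k$ multilayer perceptrons (MLPs). The VC lower bound is the same. For the upper bound, Ni et al. (2026, Lemma 3) represent a KAN of width $w$ exactly by an MLP with at most $C_kLw^4(G+k)^2$ parameters, and our deep KAN has $w,G\le e^{o(d)}$.

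The expression in (b) is also the logarithm of the $\epsilon$-covering number of $F_{d,2}$ in the uniform norm. Shattering $N$ points gives $2^N$ functions at mutual distance above $2\epsilon$, while our approximants are specified by $Ne^{o(d)}$ bits.

### 4.4 The sharp constant for higher smoothness

For $n\ge2$, define the smallest mass of a bump of height one by
$$V_{d,n}=\inf\{\|h\|_{L^1}:\ h\in C_c^n(\mathbb R^d),\ \|h\|_\infty=1,\ |h|_n\le1\},$$
and put
$$\kappa_n=\liminf_{d\to\infty}d\,V_{d,n}^{2/d}.$$
By scaling, $V_{d,n}^{-n/(n+d)}$ is the best constant in the Gagliardo–Nirenberg inequality $\|h\|_\infty\le C\|h\|_{L^1}^{n/(n+d)}|h|_n^{d/(n+d)}$.

Call $\rho=\rho_1\otimes\cdots\otimes\rho_m$ on $\mathbb R^m$ *$\kappa$-spread* if each factor satisfies
$$\rho_i\ge0,\qquad\int\rho_i\le1,\qquad\|\rho_i\|_p^{p'}\le\sqrt{m/\kappa}.$$
Let $S_d(r,M,J)$ consist of the vectors $y\in\mathbb R^d$ with $|y|\le M$ whose norm is at most $r$ after deleting at most $J$ coordinates. A ball of radius $r$ in $\mathbb R^m$ has volume at most $(2\pi er^2/m)^{m/2}$. Summing over the choices of deleted coordinates therefore gives
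$$\operatorname{vol}S_d(r,M,J)\le(2\pi er^2/d)^{d/2}e^{o(d)}\qquad\text{if }J=O(\sqrt d). \tag{6}$$

The next lemma starts from one function whose spread averages are all small. It produces an almost spherical bump in every dimension.

**Lemma 5 (Change of dimension).** Fix $n\ge2$, $p\in(1,2]$, $\gamma\in(0,1)$, and $r,\kappa>0$ with $2\pi e_pr^2>\kappa$. There is $m_0$ with the following property. Suppose that for some $m\ge m_0$ and some $h\in C_c^n(\mathbb R^m)$,
$$|h|_n\le1\le\|h\|_\infty,\qquad\Bigl|\int h\rho\Bigr|\le m^{-3n^2}\ \text{ for all $\kappa$-spread }\rho. \tag{7}$$
Then there are $M,J$ such that, for every $d$, some $b\in C^n(\mathbb R^d)$ supported in $S_d(r,M,J)$ satisfies
$$|b|_n\le1,\qquad1-\gamma\le b(0)\le\|b\|_\infty\le1.$$
In particular, $\limsup_d dV_{d,n}^{2/d}\le2\pi er^2(1-\gamma)^{-2/n}$.

**Lemma 6 (Gluing).** Fix $n,M,J$, $0<r<r'$ and $0<\epsilon<\epsilon'$. Suppose that for every $d$ some $b\in C^n(\mathbb R^d)$ supported in $S_d(r,M,J)$ has $b(0)\ge\epsilon'$ and $|b|_j\le1$ for $0\le j\le n$. Then, for large $d$, the class $F_{d,n}$ $\epsilon$-shatters $\lfloor(d/(2\pi er'^2))^{d/2}\rfloor$ points.

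**Lemma 7 (Reconstruction).** Fix $n\ge2$, $0<\kappa<\kappa_n$ and $\gamma>0$. There are $p$ and $M$ such that the following holds for each $D\ge1$ and all large $d$. There are finitely many $\kappa$-spread functions $\rho^l$ supported in $\Omega=[-M,M]^d$, and weights with $\sum_l|w_l|\le Dd^{3n^2}$, such that
$$\Bigl|h(0)-\sum_lw_l\int h\rho^l\Bigr|\le1+\gamma$$
for every $h\in C^n(\Omega)$ with $|h|_n\le1$ and $\|h\|_\infty\le D$.

**Theorem 2 (Sharp constant for all $n\ge2$).** For $n\ge2$, the sequence $dV_{d,n}^{2/d}$ converges to $\kappa_n\in(0,\infty)$. Put
$$N_*=\Bigl(\frac d{\kappa_n\,\epsilon^{2/n}}\Bigr)^{d/2}.$$

(a) There is $\epsilon_n>0$ such that, for $\epsilon\le\epsilon_n$ and $L\le e^{o(d)}$,
$$P(F_{d,n},\epsilon)\ge\sqrt{N_*}\,e^{-o(d)},\qquad P_L(F_{d,n},\epsilon)\ge N_*e^{-o(d)}.$$

(b) For every $\delta>0$, all sufficiently small $\epsilon$, and then all sufficiently large $d$,
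$$P(F_{d,n},\epsilon)\le\sqrt{N_*}\,e^{\delta d},\qquad P_3(F_{d,n},\epsilon)\le N_*e^{\delta d}.$$

*Proof sketch.* For $\kappa>\kappa_n$, a nearly optimal function in the definition of $V_{m,n}$ satisfies (7) for infinitely many $m$. Lemma 5 gives convergence, and Lemma 6 gives (a). For $\kappa<\kappa_n$, Lemma 7 supplies the averages that Lemma 4 needs. See Appendices B.5–B.8.

Comparison with Theorem 1 shows that $\kappa_2=4\pi e$.

## 5 Coupling Boundaries

When $\eta=0$, the members of $F^\eta_{d,2}$ are additive, and one KAN layer approximates them. The next theorem describes the passage from this case to the full class.

**Theorem 3 (Two transitions).** Fix $\epsilon\in(0,1)$ and let $\eta=\eta_d$.

(a) If $d\eta\to\infty$, both formulas of Theorem 1 hold unchanged for $F^\eta_{d,2}$.

(b) If $d^2\eta\to\infty$ and $\mu=\min\{d,d^2\eta\}$, then for large $d$,
$$(c\mu)^{d/4}\le P(F^\eta_{d,2},\epsilon)\le(C\mu)^{d/4},$$
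where $c,C>0$ depend only on $\epsilon$.

(c) If $d^2\eta\le\epsilon$, then $P_1(F^\eta_{d,2},\epsilon)=O(d^2)$.

*Proof sketch.* The lower bounds come from varying the curvature $a$ in Lemma 3. For the upper bounds, $f$ is nearly additive on cubes of side $\sqrt{\epsilon/(d^2\eta)}$. See Appendix B.9.

For $\eta=d^{-\alpha}$, the theorem gives three regimes.

| Coupling | Minimal number of coefficients |
|---|---|
| $\alpha>2$ | $O(d^2)$ |
| $1\le\alpha<2$ | $d^{(2-\alpha)d/4}e^{O(d)}$ |
| $\alpha<1$ | $(d/(4\pi e\epsilon))^{d/4}e^{o(d)}$ |

## 6 Conclusion

For twice differentiable targets, the lower bound of Ni et al. improves to $(d/(4\pi e\epsilon))^{d/4}$, and this is correct up to subexponential factors. Dense MLPs of unrestricted depth have the same cost, so the edge splines give no advantage even in the base of the exponential. The full cost is already present when each pair of coordinates interacts with strength slightly above $1/d$.

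**Limitations.** For $n\ge3$, the constant $\kappa_n$ is characterized but not evaluated, and we prove its sharpness only as $\epsilon\to0$. We do not treat $n=1$, SiLU base branches, or non-spline edges. The deep construction uses exact arithmetic with very large coefficients, as the model permits, and says nothing about training.

## Appendix A: Model Details

### A.1 Affine edges and table edges

We use standard properties of B-splines (de Boor, 1978). An edge can equal any affine function on any bounded interval.

An edge can also act as a *table*. Given disjoint compact intervals $I_1<\dots<I_s$, possibly single points, and values $v_1,\dots,v_s$, it can equal $v_a$ on $I_a$ while being bounded by $\max_a|v_a|$ on all of $\mathbb R$. This requires only $G+k\ge(k+1)s$.

To see this, choose knots with $I_a\subset[\tau_{a(k+1)},\tau_{a(k+1)+1}]$. Give coefficient $v_a$ to the $k+1$ B-splines active on this knot interval, and zero to all unused B-splines. The claim follows because B-splines are nonnegative, sum to at most one everywhere, and sum to one on these intervals.

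### A.2 Proof of Lemma 1

Consider a feedforward network with $W$ weights and $L'$ layers, whose activations are piecewise polynomial with bounded degree and a bounded number of pieces. Its thresholded output has VC dimension $O(W^2)$ and also $O(WL'(L'+\ln W))$ (Anthony and Bartlett, 1999, Theorems 8.7 and 8.8).

Each KAN edge is a combination of $G+2k+1\le2(G+k)$ truncated powers $(x-\tau)_+^k$. Keep the summation nodes as linear units and treat the knots as biases. This gives a network with $W=O(P)$ and $L'=2L$.

An approximating architecture realizes every sign pattern on the $N$ points. Hence
$$N\le C_k\min\{P^2,\ PL(L+\ln P)\}.$$
The first claim follows at once. For the second, either $P\ge N$ or $\ln P\le d\ln d$. ∎

## Appendix B: Proofs

### B.1 Proof of Lemma 2

Take $K=\lceil(C+1)/c\rceil+1$, and draw $2N$ independent uniform points in the cube. The expected number of ordered pairs with difference in $U$ is at most $4Ne^{-cd}$.

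Divide the cube into $H^d$ equal cells. Call a set of $K$ points bad if some cell center lies in $z+U^+$ for every point $z$ of the set. The expected number of bad sets is at most
$$H^d(2e^{-cd})^K\le2^Ke^{-d}N.$$
For large $d$, some outcome has at most $N$ such pairs and bad sets in total. Delete one point from each, and keep $N$ of the remaining points. If $x\in z+U$, then the center of a cell containing $x$ lies in $z+U^+$. This gives the overlap bound. ∎

### B.2 Proof of Lemma 3

Choose $\gamma>0$ with $\epsilon+6\gamma\le\min\{\epsilon',1\}$.

**The code.** For $A\ge1$, define $g$ by $g(0)=g'(0)=0$ and $g''(t)=\psi(t/A)$. Put
$$s(y)=\frac1d\sum_ig\bigl(\sqrt{ad}\,y_i\bigr).$$
Then $s\ge0$, $|\partial_is|\le A\sqrt{a/d}$, $0\le\partial_i^2s\le a$, and the mixed derivatives of $s$ vanish. For $T>0$, integrating the inequality $\mathbf 1_{\{s\le T\}}\le e^{d(T-s)/(2T)}$ gives
$$\operatorname{vol}\{s\le T\}\le\Bigl(\sqrt{\frac e{ad}}\int_{\mathbb R}e^{-g(t)/(2T)}dt\Bigr)^d.$$
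As $A\to\infty$, $g(t)$ increases to $t^2/2$, so the integral decreases to $\sqrt{4\pi T}$.

Let $U=\{s\le\epsilon+3\gamma\}$ and $U^+=\{s\le\epsilon+4\gamma\}$. Fix $A$ so large that
$$\operatorname{vol}U^+\le\bigl(4\pi e(\epsilon+5\gamma)/(ad)\bigr)^{d/2}.$$
Take $H=\lceil A\sqrt{ad}/\gamma\rceil$. Moving every coordinate by at most $1/H$ changes $s$ by at most $\gamma$. Since $ad\to\infty$, Lemma 2 applies with constants depending only on $\epsilon$ and $\epsilon'$. It provides $K$ and $z_1,\dots,z_N$.

**The functions.** Choose a smooth $\omega$ with $-1\le\omega'\le0$, $\omega(0)=\epsilon+2\gamma$, and $\omega=0$ on $[\epsilon+3\gamma,\infty)$. Put $b_j(x)=\omega(s(x-z_j))$ and $\beta=(\ln K)/\gamma$. For $E\subset\{1,\dots,N\}$, define
$$f_E=\frac1\beta\ln\Bigl(1+\frac1K\sum_{j\in E}(e^{\beta b_j}-1)\Bigr).$$
At most $K$ terms are nonzero at any point of the cube, so $0\le f_E\le\epsilon+2\gamma$. If $j\notin E$, then $f_E(z_j)=0$. If $j\in E$, then
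$$f_E(z_j)\ge\omega(0)-(\ln K)/\beta=\epsilon+\gamma.$$

**The derivatives.** Fix $x$ in the cube. Restrict all sums to the at most $K$ indices $j\in E$ with $x-z_j\in U$, since the other $b_j$ vanish near $x$. The weights
$$\pi_j=\frac{e^{\beta b_j}}{K+\sum_l(e^{\beta b_l}-1)}$$
are positive and sum to at most one. Differentiation gives $\partial_if_E=\sum_j\pi_j\partial_ib_j$ and
$$\partial_i\partial_{i'}f_E=\sum_j\pi_j\,\partial_i\partial_{i'}b_j+\beta\Bigl(\sum_j\pi_j\,\partial_ib_j\,\partial_{i'}b_j-\partial_if_E\,\partial_{i'}f_E\Bigr).$$
Here $\partial_i\partial_{i'}b_j=\omega''\partial_is\,\partial_{i'}s+\omega'\partial_i\partial_{i'}s$. With $C_1=A^2(\max_{t\ge0}|\omega''(t)|+2\beta)$, it follows that, for $i\ne i'$,
$$|\partial_if_E|\le\frac A{\sqrt d},\qquad|\partial_i\partial_{i'}f_E|\le\frac{C_1a}d,\qquad-a-\frac{C_1a}d\le\partial_i^2f_E\le\frac{C_1a}d.$$
Put $C_*=2C_1$. For large $d$, the function $(f_E-f_{E^c})/(1+C_*/d)$ belongs to $F^\eta_{d,2}$. It exceeds $\epsilon$ at $z_j$ for $j\in E$, and it is below $-\epsilon$ at the other code points. ∎

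### B.3 Proof of Lemma 4

Fix $f\in\mathcal F$. Split the coordinates into $u\le\lceil\sqrt d\rceil$ blocks of size at most $\lceil\sqrt d\rceil$, and put $\Theta=\exp(d^{1/4})$.

**Step 1: a one-bit estimator for one operator $T$.** For a block $I$, let $\lambda_I$ be the product of its reference measures, with mass $B_I$. Let $g_x$ be the density of $\bigotimes_{i\in I}\nu^i_{x_i}$ with respect to $\lambda_I$. Put
$$\bar g_x=\min\{g_x,\Theta\},\qquad a_x=\int\bar g_x\,d\lambda_I\le1.$$
Since $\int g_x^p\,d\lambda_I\le1$, truncation removes mass at most $\Theta^{1-p}$.

Draw $N_I=\lceil\Theta^2B_I\rceil$ points $c_j$ from $\lambda_I/B_I$, and uniform variables $U_0,\dots,U_{N_I}$ on $[0,1]$. All draws are independent, also across blocks, and the same draws are used for every $x$. Let $j_I(x)$ be the first $j\ge1$ with $\Theta U_j\le\bar g_x(c_j)$. Set $j_I(x)=0$ if there is no such $j$, or if $U_0>a_x$. On the event $j_I(x)\ne0$, the selected point has the subprobability law
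$$\Bigl[1-\Bigl(1-\frac{a_x}{\Theta B_I}\Bigr)^{N_I}\Bigr]\bar g_x\lambda_I.$$
The additional mass lost is at most $a_xe^{-a_x\Theta}\le1/\Theta$.

Encode $(j_I(x))_I$ in mixed radix as an address $A(x)=\sum_IA_I(x_I)$. The number of addresses is at most
$$N'=\lceil(3\Theta^2)^uN\rceil=Ne^{o(d)}.$$
An address with no zero digit specifies a point $c\in[0,1]^d$. Give it a random sign $\sigma(A)$ with conditional mean $f(c)$, and give all other addresses fair signs. Then
$$|\mathbb E\sigma(A(x))-Tf(x)|\le2u\Theta^{1-p}.$$

**Step 2: fixing the randomness.** We may assume $W=\sum_l|w_l|>0$. Choose $T=T_l$ with probability $|w_l|/W$, and multiply its signs by $\operatorname{sgn}w_l$. Take $Q=d^{2q+2}$ independent copies $(A_r,\sigma_r)$.

The bias $2Wu\Theta^{1-p}$ tends to zero. By Hoeffding's inequality, $\frac WQ\sum_r\sigma_r(A_r(x))$ deviates from its mean by more than $\gamma/4$ with probability at most $2e^{-\gamma^2d^2/32}$. There are only $(d^2+1)^d$ grid points. So for large $d$ some outcome satisfies
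$$\Bigl|f(x)-\frac WQ\sum_r\sigma_r(A_r(x))\Bigr|\le\epsilon-\frac\gamma2\qquad\text{for all }x\in\Gamma^d.$$

**Step 3: passing to the whole cube.** For $0\le v<Q$, remove from $[0,1]$ the open gaps
$$d^{-2}\bigl(j+v/Q,\ j+(v+1)/Q\bigr),\qquad0\le j<d^2.$$
Each remaining closed interval contains exactly one point of $\Gamma$. If all coordinates of $x$ avoid these gaps, let $x^{(v)}\in\Gamma^d$ be the corresponding rounded point. Then $|f(x)-f(x^{(v)})|\le1/d$. Gaps for different $v$ are disjoint, so $x^{(v)}$ is undefined for at most $d$ values of $v$.

For each pair $(r,v)$ we build a subnetwork whose output always lies in $[-1,1]$ and equals $\sigma_r(A_r(x^{(v)}))$ whenever $x^{(v)}$ is defined. The sum of these outputs, scaled by $W/Q^2$ in the last edges, has error at most
$$\epsilon-\gamma/2+1/d+d(W+1)/Q.$$
This is at most $\epsilon$ for large $d$.

**Step 4: depth three.** The first layer uses table edges to compute, for each block, the integer that encodes $x_I^{(v)}$ in base $d^2+1$. The second layer applies tables with $(d^2+1)^{|I|}=e^{o(d)}$ entries and sums their outputs to obtain $A$. The third layer is the table $\sigma$, with at most $N'$ entries, and is bounded by one everywhere. The whole network has shape $[d,Q^2u,Q^2,1]$ and $G\le Ne^{o(d)}$.

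**Step 5: unrestricted depth.** We replace the last table by bit extraction. Let $m=\lceil\sqrt{N'}\rceil$, pad the table to $m^2$ entries, and define
$$Z_t=\sum_{i=0}^{m-1}2^i\,\frac{1+\sigma(tm+i)}2,\qquad0\le t<m.$$
Start with registers $A$, $b=A$, $z=Z_0$ and $o=0$. For $t=1,\dots,m-1$, use one layer to perform
$$b\leftarrow b-m\mathbf 1[A\ge tm],\qquad z\leftarrow z+(Z_t-Z_{t-1})\mathbf 1[A\ge tm].$$
Now $b=A\bmod m$ and $z=Z_{\lfloor A/m\rfloor}$. For $i=m-1,\dots,0$, use two layers. The first computes
$$\xi=\mathbf 1[z\ge2^i],\qquad\xi'=\mathbf 1[z\ge2^i]+2(b-i).$$
The second performs $z\leftarrow z-2^i\xi$ and $o\leftarrow o+\mathbf 1[\xi'=1]$. At the end, $2o-1=\sigma(A)$. Output this value through a two-entry table, which is bounded by one everywhere.

Whenever $x^{(v)}$ is defined, all registers hold integers from a finite range. Each new edge is therefore affine or a table with at most three intervals. The network has depth $O(m)$, polynomial width, and $G\le e^{o(d)}$. ∎

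### B.4 Proof of Theorem 1

For the lower bounds, apply Lemma 3 with $a=1$, then Lemma 1, and let $\epsilon'\downarrow\epsilon$.

For the upper bounds, fix $p\in(1,2]$ and $\gamma\in(0,\epsilon)$. Put $v=2(\epsilon-\gamma)/d$ and $H=\lceil v^{-1/2}\rceil$. Let $\tilde\varphi$ be the density $\varphi_v$ conditioned on $[-d^{-1/4},d^{-1/4}]$. Define a channel by two rules.

- If $\min\{t,1-t\}\ge d^{-1/4}$, add noise with density $\tilde\varphi$ to $t$.
- Otherwise, round $t$ at random to a neighboring multiple of $1/H$, preserving its mean.

In both cases the output lies in $[0,1]$, has mean $t$, and has variance at most $v$. Use this channel in every coordinate. By (2), $|Tf-f|\le\epsilon-\gamma$.

The second rule uses $O(d^{1/4})$ output points. Let $\lambda$ be the counting measure on these points plus $\|\tilde\varphi\|_p^{p'}$ times Lebesgue measure on $[0,1]$. The conditioning event has probability tending to one, so by (5) the channel costs at most
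$$(1+o(1))\sqrt{\frac d{4\pi e_p(\epsilon-\gamma)}}.$$
Apply Lemma 4, and let $p\downarrow1$ and $\gamma\downarrow0$. ∎

### B.5 Proof of Lemma 5

Condition (7) is invariant under translation. After translating and dividing by $\pm\|h\|_\infty$, we may assume $h(0)=\|h\|_\infty=1$. Choose $r_0<r_1<r_2<r$ with $2\pi e_pr_0^2>\kappa$. Put $\tau^2=\gamma/C_n$ and $\theta=m^{-2}$. Below, $c$ and $C$ are independent of $h$, $m$, $d$ and $M$.

**Step 1: hashing the coordinates.** Let $\xi_1,\dots,\xi_d$ be independent and uniform among the $2m$ signed coordinate vectors of $\mathbb R^m$. Let $Z$ be an independent standard Gaussian vector. Define
$$X(y)=\sum_{i=1}^dy_i\xi_i+\frac{\tau Z}{\sqrt m},\qquad b_0(y)=\mathbb Eh(X(y)).$$
Each partial derivative of $b_0$ is an average of signed partial derivatives of $h$. Hence $\|b_0\|_\infty\le1$ and $|b_0|_n\le1$. By (2) and (4), $b_0(0)\ge1-\gamma/2$.

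**Step 2: smallness away from the center.** Put $s(y)=\sum_iy_i^2\psi(y_i/\theta)$. We claim that, for large $m$,
$$s(y)\ge r_1^2\quad\Longrightarrow\quad|b_0(y)|\le2m^{-3n^2}. \tag{8}$$
Choose a set $I$ of indices with $|y_i|\le\theta$ and $r_1^2\le\sum_Iy_i^2\le r_1^2+1$. For an axis $a$, let $I_a$ consist of the $i\in I$ for which $\xi_i$ lies on that axis. Since $\sum_Iy_i^4\le(r_1^2+1)m^{-4}$, Hoeffding's inequality shows that
$$m\sum_{i\in I_a}y_i^2\ge r_0^2\qquad\text{for all }a,$$
except with probability at most $me^{-cm^2}$.

Condition on an assignment of all the $\xi_i$ to axes for which this holds. The coordinates of $X(y)$ are then independent. By selecting a subset of $I_a$, write $\sqrt mX_a$ as $Y+\tau Z_a$ plus an independent remainder. Here $Y$ is a Rademacher sum with coefficients at most $m^{-3/2}$ and variance in $[r_0^2,r_0^2+m^{-3}]$.

Along any sequence of such sums with $m\to\infty$, the central limit theorem gives $Y\Rightarrow\mathcal N(0,r_0^2)$. The density of $Y+\tau Z_a$ therefore converges pointwise to $\varphi_{r_0^2+\tau^2}$. It converges in $L^1$ by Scheffé's lemma, and in $L^p$ because the densities are uniformly bounded. By (5), for $m\ge m_0$ every such density has $\|\cdot\|_p^{p'}\le\kappa^{-1/2}$.

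Adding the independent remainder cannot increase the $L^p$ norm. Dividing the variable by $\sqrt m$ multiplies $\|\cdot\|_p^{p'}$ by $\sqrt m$. The conditional density of $X(y)$ is thus $\kappa$-spread, and (7) gives (8).

**Step 3: cutting off.** Suppose $s(y)\ge r_2^2$. Changing any $n$ coordinates arbitrarily lowers $s$ by at most $n\theta^2$, which is below $r_2^2-r_1^2$ for large $m$. Applying (8) and (4) on these coordinate planes gives
$$|D^\alpha b_0(y)|\le Cm^{-3n}\qquad(|\alpha|<n).$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one below $r_2^2$ and to zero above $r^2$. The derivatives of $\chi(s(y))$ of orders $1,\dots,n$ are at most $C\theta^{-n}=Cm^{2n}$, and they vanish where $s<r_2^2$. By the Leibniz rule, $b_1=b_0\chi(s)$ satisfies $|b_1|_n\le1+Cm^{-n}$. Its lower derivatives are at most $C$ by (3).

For $M\ge1$, the derivatives of $\psi(|y|^2/M^2)$ of orders $1,\dots,n$ are at most $C/M$. So for large $m$ and $M$, the function
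$$b(y)=\frac{b_1(y)\,\psi(|y|^2/M^2)}{1+\gamma/2}$$
has $|b|_n\le1$, $\|b\|_\infty\le1$ and $b(0)\ge1-\gamma$. On its support, at most $J=\lceil4M^2/\theta^2\rceil$ coordinates exceed $\theta/2$ in absolute value. The squares of the other coordinates sum to at most $s(y)\le r^2$. The support therefore lies in $S_d(r,M,J)$.

For the last assertion, put $t=\|b\|_\infty\ge1-\gamma$. The function $b(t^{1/n}y)/t$ is admissible for $V_{d,n}$, and its $L^1$ norm is at most $t^{-d/n}\operatorname{vol}S_d(r,M,J)$. Now use (6). ∎

### B.6 Proof of Lemma 6

Choose $\zeta>0$ so that $r_1=\sqrt{r^2+2\zeta}$ satisfies $r_1+\zeta<r'$. Put $J'=J+\lceil4M^2\sqrt d\rceil$. By (6), Lemma 2 applies to
$$U=S_d(r_1,3M,J'),\qquad U^+=S_d(r_1+\zeta,3M+\zeta,J'),\qquad H=\lceil\sqrt d/\zeta\rceil.$$
It gives the required number of points $z_j$ and a constant overlap bound $K$.

Call $j\ne l$ neighbors if $|z_j-z_l|\le2M$. For neighbors, let $I_{jl}=\{i:|z_{ji}-z_{li}|\le d^{-1/4}\}$. This set omits at most $4M^2\sqrt d$ coordinates. Define
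$$\ell_{jl}(x)=\sum_{i\in I_{jl}}\bigl[(x_i-z_{li})^2-(x_i-z_{ji})^2\bigr].$$
This function is affine, its slopes are at most $2d^{-1/4}$ in absolute value, and $\ell_{lj}=-\ell_{jl}$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero below $\zeta/2$ and to one above $\zeta$. Put
$$b_j(x)=b(x-z_j)\prod_{l\text{ neighbor of }j}\chi(\ell_{jl}(x)).$$
These functions have disjoint supports. Indeed, a point common to two supports would make $j$ and $l$ neighbors and would satisfy both $\ell_{jl}\ge\zeta/2$ and $\ell_{lj}\ge\zeta/2$.

Suppose that $x\in[0,1]^d$, $x-z_j\in S_d(r,M,J)$ and $\ell_{jl}(x)\le\zeta$. Let $E$ be the set of at most $J$ deleted coordinates of $x-z_j$. Each summand of $\ell_{jl}(x)$ is at most $2d^{-1/4}$ in absolute value. Hence, for large $d$,
$$\sum_{i\in I_{jl}\setminus E}(x_i-z_{li})^2\le r^2+\zeta+2Jd^{-1/4}\le r_1^2.$$
Also $|x-z_l|\le3M$, so $x-z_l\in U$.

It follows that all but $K$ of the factors $\chi(\ell_{jl})$ equal one near any point of the cube in $z_j+S_d(r,M,J)$. At $z_j$ itself, all of them equal one. Thus $b_j(z_j)=b(0)$, and the Leibniz rule bounds all derivatives of $b_j$ through order $n$ by $1+Cd^{-1/4}$ on the cube. For large $d$, the functions $(1+Cd^{-1/4})^{-1}\sum_j\sigma_jb_j$ give the shattering. ∎

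### B.7 Proof of Lemma 7

Choose $p,r,\gamma'$ with
$$\kappa<2\pi e_pr^2,\qquad2\pi er^2(1-\gamma')^{-2/n}<\kappa_n.$$
By the last assertion of Lemma 5, no function satisfies (7) in any dimension $m\ge m_0$.

Put $q=3n^2$, and let $\mathcal H$ be the class of functions in the statement. Define $\|h\|_*=\sup_\rho|\int h\rho|$, where $\rho$ ranges over the $\kappa$-spread functions supported in $\Omega$. We first show that, for a suitable $M$ independent of $D$ and all large $d$,
$$h\in\mathcal H,\quad\|h\|_*\le d^{-q}\quad\Longrightarrow\quad|h(0)|<1+\gamma/2. \tag{9}$$

**An interior bound.** Let $\mu(t)$ be the maximum of $|h|$ on $[-t,t]^d$, and put $a=\sqrt{\kappa/d}$. The uniform density on a cube of side $a$ is $\kappa$-spread, and its coordinate variances sum to $\kappa/12$. Fix $\ell\ge1$ with $\kappa C_n\le12\ell^2$, and take $M\ge\ell$. By (2) and (3), for $M/2\le t\le M-a$,
$$\mu(t)\le d^{-q}+\frac{\kappa C_n}{24}\bigl(\ell^{-2}\mu(t+a)+\ell^{n-2}\bigr)\le C+\tfrac12\mu(t+a).$$
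Here $C$ depends only on $n$ and $\kappa$. Iterating $\lfloor M/(2a)\rfloor$ times gives $\mu(M/2)\le2C+1$ once $d$ is large in terms of $D$. By (3), all derivatives of $h$ through order $n$ are bounded on $[-M/2,M/2]^d$, independently of $M$ and $D$.

**Localization.** Put $h_1(y)=h(y)\prod_i\psi(2y_i/M)$, extended by zero. Then $|h_1|_n\le1+C'/M$, with $C'$ depending only on $n$ and $\kappa$. Fix $M$ so that $C'/M\le\gamma/2$.

Multiplying a spread function by this product cutoff leaves it spread and puts its support in $\Omega$. Hence $|\int h_1\rho|\le d^{-q}$ for every spread $\rho$. If $|h(0)|\ge1+\gamma/2$, then $h_1/(1+\gamma/2)$ would satisfy (7) with $m=d$. This proves (9).

**Duality.** Since $|h(0)|\le D$, (9) implies
$$h(0)\le1+\gamma/2+Dd^q\|h\|_*\qquad\text{for all }h\in\mathcal H.$$
This inequality extends to the uniform closure $\overline{\mathcal H}$, which is convex and is compact by the Arzelà–Ascoli theorem. Let $\mathcal W$ be the convex set of finite combinations $w=\sum_lw_l\rho^l$ of spread functions supported in $\Omega$, with $\sum_l|w_l|\le Dd^q$. The inequality says that
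$$\sup_{h\in\overline{\mathcal H}}\ \inf_{w\in\mathcal W}\Bigl(h(0)-\int hw\Bigr)\le1+\gamma/2.$$
The expression is affine in each variable and continuous in the compact one. The minimax theorem (Fan, 1953) therefore allows us to exchange the supremum and infimum. So a single $w\in\mathcal W$ makes the expression at most $1+\gamma$ for every $h$. The symmetry of $\mathcal H$ gives the absolute value. ∎

### B.8 Proof of Theorem 2

**Existence of the limit.** For $M$ large in terms of $n$, the function $\psi(|y|^2/M^2)$ is admissible for $V_{d,n}$ in every dimension. Hence $\kappa_n<\infty$.

If $h$ is admissible and $|h(x)|=1$, then (2) and (4) give $|\mathbb Eh(x+Z/\sqrt{C_nd})|\ge\frac12$ for a standard Gaussian vector $Z$. Bounding the Gaussian density by its maximum gives $\|h\|_{L^1}\ge\frac12(2\pi/(C_nd))^{d/2}$. Hence $\kappa_n>0$.

Fix $\gamma\in(0,\frac14]$ and $r$ with $2\pi er^2>\kappa_n$. Choose $p$, $\kappa$ and $\kappa'$ with $\kappa_n<\kappa'<\kappa<2\pi e_pr^2$. For infinitely many $m$, some admissible $h$ has $\|h\|_{L^1}\le(\kappa'/m)^{m/2}$. Since $\|h\|_\infty=1$, Hölder's inequality gives, for every $\kappa$-spread $\rho$,
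$$\Bigl|\int h\rho\Bigr|^{p'}\le\|h\|_{L^1}\|\rho\|_p^{p'}\le(\kappa'/\kappa)^{m/2}.$$
Thus (7) holds for some $m\ge m_0$, and Lemma 5 applies. Letting $\gamma\downarrow0$ and $2\pi er^2\downarrow\kappa_n$ proves convergence.

**Part (a).** Take the bump $b$ just obtained from Lemma 5, and put $R^n=\epsilon/(1-2\gamma)$. The function $b_R(y)=R^nb(y/R)$ is supported in $S_d(Rr,RM,J)$. It satisfies $|b_R|_n\le1$ and $b_R(0)\ge(1-\gamma)R^n>\epsilon$.

Set $\epsilon_n=\frac12C_n^{-n}$. If $\epsilon\le\epsilon_n$, then $R\le1/C_n$, and (4) gives $|b_R|_j\le C_nR^{n-j}\le1$ for $j<n$. Apply Lemma 6 with any $r'>Rr$, and then Lemma 1. Letting $r'\downarrow Rr$, $\gamma\downarrow0$ and $2\pi er^2\downarrow\kappa_n$ proves (a).

**Part (b): the channels.** Fix $\kappa<\kappa_n$ and $\gamma\in(0,1)$. Take $p$ and $M$ from Lemma 7. They do not depend on $\epsilon$. For small $\epsilon$, put
$$R^n=\frac\epsilon{1+3\gamma},\qquad\zeta=\sqrt{\gamma R^n},\qquad H=\lceil\sqrt d/\zeta\rceil.$$
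Let $w_l$ and $\rho^l$ be given by Lemma 7 with $D=R^{-n}$. Write $\Delta(t)=\min\{t,1-t\}$, and define
$$R(t)=\begin{cases}\min\{R,\ \Delta(t)/(2M)\},&\Delta(t)\ge\zeta,\\0,&\Delta(t)<\zeta.\end{cases}$$

Let $f\in F_{d,n}$ and $x\in\Gamma^d$. Form $x'$ by independently rounding each coordinate with $\Delta(x_i)<\zeta$ to a neighboring multiple of $1/H$, preserving its mean. By (2),
$$|\mathbb Ef(x')-f(x)|\le\zeta^2/8\le\gamma R^n.$$
The function $h(y)=R^{-n}f\bigl(x'+(R(x_i)y_i)_i\bigr)$ is defined on $\Omega$ and satisfies the hypotheses of Lemma 7. Therefore the operators
$$T_lf(x)=\mathbb E\int f\bigl(x'+(R(x_i)y_i)_i\bigr)\rho^l(y)\,dy$$
satisfy
$$\Bigl|f(x)-\sum_lw_lT_lf(x)\Bigr|\le(1+2\gamma)R^n=\epsilon-\gamma R^n.$$
Each $T_l$ is an averaging operator. If $\Delta(t)<\zeta$, its $i$th channel at $t$ is the rounding law multiplied by $\int\rho^l_i$. Otherwise it is the image of $\rho_i^l$ under $y\mapsto t+R(t)y$.

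**Part (b): the cost.** For large $d$, rounding uses at most $3\sqrt d$ output points. Let $\lambda$ be the counting measure on these points, plus the measure on $[0,1]$ with density
$$\Lambda(u)=\sqrt{d/\kappa}\,\max\{1/R,\ 3M/\Delta(u)\}\,\mathbf 1[\Delta(u)\ge\zeta/2].$$
The condition in Definition 1 is immediate when $\Delta(t)<\zeta$. When $\Delta(t)\ge\zeta$, the channel has a Lebesgue density $g_t$ with
$$\int g_t^p\le\bigl(\sqrt{d/\kappa}/R(t)\bigr)^{p-1}.$$
On its support we have $\Delta(t)/2\le\Delta(u)\le3\Delta(t)/2$, so $\Lambda(u)\ge\sqrt{d/\kappa}/R(t)$. Hence $\int g_t^p\Lambda^{1-p}\le1$, as required. The total mass of $\lambda$ is at most
$$\frac{\sqrt{d/\kappa}}R\Bigl(1+6MR\ln(1/\zeta)+3R\sqrt\kappa\Bigr).$$
The last factor is independent of $d$ and tends to one as $\epsilon\to0$. Apply Lemma 4 with $q=3n^2+1$. Choosing $\kappa$ close to $\kappa_n$ and $\gamma$ small, and then $\epsilon$ small, proves (b). ∎

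### B.9 Proof of Theorem 3

For (a), the upper bounds follow from Theorem 1. For every $\epsilon'>\epsilon$, eventually $\eta\ge C_*/d$. Lemma 3 with $a=1$, followed by Lemma 1, gives the lower bounds.

For the lower bound in (b), use the same two lemmas with $\epsilon'=2\epsilon$ and $a=\min\{1,d\eta/C_*\}$. Then $ad\ge\mu/C_*\to\infty$.

For the upper bound, put $H=\max\{1,\lceil\sqrt{d^2\eta/\epsilon}\rceil\}$ and divide the cube into $H^d$ equal cells. Let $x'$ be the center of the cell of $x$, breaking ties coordinatewise. Let $x^{[i]}$ be $x'$ with its $i$th coordinate replaced by $x_i$.

Move from $x'$ to $x$ one coordinate at a time. The $i$th increment of $f$ differs from $f(x^{[i]})-f(x')$ by at most $\eta|x_i-x_i'|\sum_{j<i}|x_j-x_j'|$. Hence
$$\Bigl|f(x)-\sum_if(x^{[i]})+(d-1)f(x')\Bigr|\le\binom d2\frac\eta{4H^2}\le\frac\epsilon8. \tag{10}$$
On $\Gamma^d$, each of $f(x^{[i]})$ and $f(x')$ is a deterministic averaging operator of cost at most $(d^2+1)H^d$. Lemma 4 gives $P(F^\eta_{d,2},\epsilon)\le H^{d/2}e^{o(d)}$. Together with Theorem 1, this proves (b).

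In case (c) we have $H=1$, so (10) approximates $f$ by a sum of $d$ univariate $1$-Lipschitz functions. Use uniform knots, and take each B-spline coefficient to be a value of the corresponding function within the support of that B-spline. Each term then has error at most $(k+1)/G$. So $G=O_k(d/\epsilon)$ suffices for a KAN of shape $[d,1]$. ∎
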